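# The Exact Posterior Predictive of a Wide Bayesian Neural Network with Latent Variables Can Diverge on Low-Noise Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks with latent variables (BNN+LVs) model aleatoric noise by passing an unobserved input through the network. Yacoby, Pan and Doshi-Velez showed that the joint posterior mode of this model is asymptotically biased, and left open whether the exact posterior predictive is consistent. We show that it need not be.

We study an infinitely wide, one-hidden-layer ReLU or LeakyReLU network with fixed Gaussian priors, $D$ observed inputs, $K$ latent inputs and $L>K$ outputs. Given the input, the data lie on a smooth $K$-dimensional surface, up to an output noise that is zero or below an explicit negative power of the sample size $N$. The latent inputs of a typical posterior draw then collapse if $3(L-K)>2(D+K)$, and do not collapse if $3(L-K)<2(D+K)$. Above this threshold, when $D\le2$ and the surfaces are affine, the inferred aleatoric variance grows linearly in $N$ and a constant share of the predictive mass escapes to infinity. The collapse and the escape of mass persist in well-specified finite networks of polynomial width.

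## 1 Introduction

A BNN+LV (Wright, 1999; Depeweg et al., 2018) explains each observation as
$$y_n=f(x_n,z_n;W)+\sigma\epsilon_n .$$
The prior on the weights $W$ expresses epistemic uncertainty. The latent input $z_n$ and the output noise $\sigma\epsilon_n$ express aleatoric uncertainty.

Yacoby et al. (2022) observed that the latent inputs can be shrunk, and the weights enlarged, without changing the fit. Because the prior density favors small latent inputs, the mode of $p(W,Z\mid\mathcal D)$ is biased away from the truth. They attribute the poor predictions seen in practice to approximations of the posterior that are drawn toward this mode. They state the consistency of the exact posterior predictive as an open problem.

There is good reason to expect exact inference to be safe. Shrinking the latent inputs raises their density but reduces the volume they occupy, and an integral accounts for volume. We show that integrating over the weights of a wide network produces a second volume term, which can outweigh the first. The bias then extends from the mode to almost all of the posterior mass.

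Our results concern one-hidden-layer (Leaky)ReLU networks with fixed prior scales.

**A. (Exact Posterior) The latent inputs collapse above a sharp threshold in the number of outputs.** Suppose that the network is infinitely wide, and that the data lie on smooth $K$-dimensional surfaces up to a sufficiently small output noise. If $3(L-K)>2(D+K)$, the volume occupied by a posterior draw of the points $(x_n,z_n)$ vanishes polynomially in $N$. If $3(L-K)<2(D+K)$, it stays of order one (Theorem 1).

**B. (Exact Predictive) The posterior predictive can diverge.** Above the threshold, suppose also that $D\le2$ and that the surfaces are affine. Then the inferred aleatoric variance is of exact order $N$ (Theorem 2). The simplest instance is
$$x\sim\mathrm{Unif}[0,1],\qquad y=(t,0,0),\qquad t\sim\mathcal N(0,1)\text{ independent of }x,\tag{1}$$
fitted with one latent input and an exponential prior on $\sigma$. Neither the prior nor the truth depends on $N$, and the truth is linear. Yet the exact posterior predictive keeps a constant share of its mass at distance of order $\sqrt N$ from the origin.

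**C. (Scope) The failure needs small noise, but not infinite width.** With a known noise level $\sigma>0$, the collapse and the escape of mass persist at every width $H\ge(N/\sigma)^{23}$ (Theorem 3). In contrast, at a fixed known $\sigma>0$ the infinitely wide model is consistent (Proposition 4).

## 2 Related Work

**Consistency of latent variable models.** Lee (2000) proved posterior consistency for neural networks without latent inputs. For Gaussian process models with one latent input and one output (Kundu and Dunson, 2014), Zhou et al. (2017) obtained nearly optimal contraction rates. There $L=K$, so the effect studied here is absent. General examples of Bayesian inconsistency go back at least to Diaconis and Freedman (1986). We know of no earlier example for the exact posterior predictive of a BNN+LV or of a Gaussian process latent variable model.

**Likelihood methods on singular data.** Dai and Wipf (2019) and Loaiza-Ganem et al. (2022) showed that optimizing a likelihood-based objective can recover a data manifold without recovering the distribution on it. Chae et al. (2023) gave rates for sieve maximum likelihood in deep generative models, and Kumar et al. (2024) treated the conditional case. Their guarantees lapse when the noise is very small, and they propose adding noise to the data. These works concern optimizers. We prove a failure in which the weights, the latent inputs and the noise level are all integrated out.

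**Gaussian process latent variable models.** An infinitely wide BNN+LV is a Gaussian process model with latent covariates (Neal, 1996; Wang and Neal, 2012). In such models, marginalizing the latent inputs is a standard safeguard against overfitting (Titsias and Lawrence, 2010). Li et al. (2024) study collapse caused by the choice of noise variance and kernel. The closest mechanism to ours appears in Karvonen and Oates (2023), where a log-determinant drives the maximum likelihood lengthscale to infinity on constant, noise-free data. Here the log-determinant competes with the entropy of $N$ latent inputs, and this competition creates the threshold.

**Tools.** Our kernel estimates adapt the Sobolev and Radon descriptions of ReLU networks (Bach, 2017; Ongie et al., 2020), and we prove the versions we need. Bounding a conditional variance with a bump function is a standard device in the study of local nondeterminism (Pitt, 1978).

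## 3 Background and Notation

Let $D,K\ge1$, $d=D+K$ and $J=L-K\ge1$. Write $u=(x,z)\in\mathbb R^d$ and $\bar u=(u,1)$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

**The model.** Let $g(s)=\max(s,\alpha s)$ with $0\le\alpha<1$. The network has $H$ hidden units and $L$ outputs. All weights and biases are independent centered Gaussians of variance $H^{-1/2}$, which is the isotropic prior of Yacoby et al. at the scale that gives a wide limit.

By homogeneity of $g$, given the hidden layer the outputs are independent centered Gaussian processes with kernel
$$k_H(u,u')=\frac1H\sum_{h=1}^Hg(\omega_h\cdot\bar u)\,g(\omega_h\cdot\bar u')+H^{-1/2},\qquad\omega_h\sim\mathcal N(0,I_{d+1}).$$
The case $H=\infty$ refers to the kernel $k(u,u')=\mathbb E\,g(\omega\cdot\bar u)g(\omega\cdot\bar u')$.

The latent inputs have prior $\gamma=\mathcal N(0,I_K)$, and $\epsilon_n\sim\mathcal N(0,I_L)$. The noise level $\sigma\ge0$ has a prior $\pi$, which may be a point mass and may depend on $N$. A predictive draw is $y^*=f(x^*,z^*)+\sigma\epsilon^*$, where $(f,\sigma)$ comes from the posterior and $(x^*,z^*)$ is a fresh draw from $P=p(x)\otimes\gamma$.

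**The data.** The observations are i.i.d. copies of
$$y=\varphi(x,t)+\sigma_*\epsilon,$$
where $t\in\mathbb R^K$ is unobserved and $\epsilon\sim\mathcal N(0,I_L)$ is independent of $(x,t)$. This has the form of a BNN+LV, since $t$ can be generated from $x$ and an independent $z\sim\gamma$. We assume the following.

- **(A1)** The density of $x$ on $[0,1]^D$ is bounded above and away from zero. The conditional density of $t$ given $x$ is uniformly bounded, and all moments of $t$ are finite.
- **(A2)** The map $\varphi:\mathbb R^d\to\mathbb R^L$ is smooth, with derivatives of polynomial growth. For $x\in[0,1]^D$, it satisfies $c|t-t'|\le|\varphi(x,t)-\varphi(x,t')|\le C|t-t'|$.
- **(A3)** With $A_*=N^{\min(1/2,\,1/D)}$ and $r_*=(NA_*^K)^{-1/d}$, we have $\pi([\sigma_*,r_*^{3/2}])\ge e^{-N}$ for large $N$.

Assumption (A3) is the low-noise condition. It covers a known noise level $\sigma=\sigma_*\le r_*^{3/2}$. It also covers $\sigma_*=0$ with a fixed exponential or half-Cauchy prior on $\sigma$. For $D=K=1$, we have $r_*^{3/2}=N^{-9/8}$.

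We call the truth *flat* if $\varphi(x,t)=\varphi_0(x)+B(x)t$. A flat truth can have a nonlinear mean and heteroscedastic, skewed or multimodal noise.

**Typical behavior.** A statement holds *typically* if, for every $\delta>0$, its constants can be chosen so that for all large $N$, with probability at least $1-\delta$ over the data, its posterior probability is at least $1-\delta$.

## 4 Asymptotic Bias of the Exact BNN+LV Posterior

### 4.1 Collapse of the Latent Inputs

**The cost and gain of rescaling.** We start with an informal calculation. Consider explanations with $z_n\approx t_n/A$, in which the network undoes the factor $A$. The points $u_n=(x_n,z_n)$ then have spacing $r=(NA^K)^{-1/d}$.

Rescaling costs a volume factor $A^{-K}$ per observation. However, a wide ReLU network predicts its value at one point from neighbors at distance $r$ with error of order $r^{3/2}$. Each of the $J$ directions normal to the data surface therefore contributes a factor $r^{-3/2}$. The weight per observation is
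$$A^{-K}r^{-3J/2}\ \propto\ A^{K\left(\frac{3J}{2d}-1\right)},$$
which increases with $A$ exactly when $3J>2d$.

A proof must control every arrangement of the latent inputs, including those that are not rescalings. To state the result, let
$$\rho_n=\min\Big(1,\ \min_{m<n}|u_n-u_m|\Big),\qquad V_N=N\Big(\prod_{n=1}^N\rho_n\Big)^{d/N},$$
with $\rho_1=1$. The statistic $V_N$ measures the volume occupied by the points. Its logarithm is a sequential version of the entropy estimator of Kozachenko and Leonenko (1987).

**Theorem 1 (Threshold for Collapse).** *Let $H=\infty$ and assume (A1)–(A3).*

*(a) If $3(L-K)<2(D+K)$, then typically $c\le V_N\le C$.*

*(b) If $3(L-K)>2(D+K)$, there is $\kappa>0$ such that typically $V_N\le N^{-\kappa}$.*

The proof is in Appendix C.1. It rests on upper and lower bounds for the unnormalized posterior that agree up to a factor $C^N$ (Appendix B).

### 4.2 Divergence of the Posterior Predictive

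For a flat truth, undoing the rescaling costs about $e^{-A^2}$ under the weight prior. This cost is paid once, while the gain is collected $N$ times, which suggests $A\approx\sqrt N$. At test time $z^*$ is drawn from the prior and is not shrunk, so predictions should be too large by the same factor.

Define the aleatoric variance of a network by
$$\mathrm{AV}(f)=\mathbb E_{x,z}\,|f(x,z)-\mathbb E_{z'}f(x,z')|^2,\qquad z,z'\sim\gamma .$$

**Theorem 2 (Divergence of the Exact Posterior Predictive).** *Let $H=\infty$ and assume (A1)–(A3). Suppose that the truth is flat, $D\le2$ and $3(L-K)>2(D+K)$.*

*(a) Typically, $cN\le\mathrm{AV}(f)\le CN$.*

*(b) For every $\delta>0$ there is $c>0$ such that, for large $N$, with probability at least $1-\delta$ over the data,*
$$\Pr\big(|y^*|\ge c\sqrt N\ \big|\ \mathcal D\big)\ge c .$$

*(c) Fix $\zeta\in(0,1)$. Typically, all but $\zeta N$ of the points $(x_n,z_n)$ lie within $CN^{-1/2}$ of a union of at most $C$ hypersurfaces. Each is the graph of a $C$-Lipschitz function of $d-1$ of the coordinates.*

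The proof is in Appendix C.2.

Part (b) says that the predictive distributions are not tight, so they are inconsistent even in the weak topology. For example, take any regression problem with scalar input $x$ and scalar response $t$ satisfying (A1), and use one latent input. Appending two outputs that are noise-free smooth functions of $x$ makes the exact predictive diverge, for any noise prior satisfying (A3).

**The posterior violates the generative assumptions.** Yacoby et al. single out two properties of the true latent inputs: they are independent of $x$, and they are distributed as the prior. Together these say that the points $(x_n,z_n)$ resemble a sample from $P$. By part (c), an exact posterior draw instead concentrates near a set of $P$-measure zero.

## 5 Effect of Width and Output Noise

The infinite-width limit is not the source of the failure.

**Theorem 3 (Finite Width).** *Assume (A1) and (A2), let $\sigma=\sigma_*\in(0,1]$ be known, and let $H\ge(N/\sigma)^{23}$. The total variation distance between the posterior laws of $(Z,x^*,y^*)$ at width $H$ and at infinite width tends to zero in probability. Hence Theorem 1 and Theorem 2(b, c) also hold at width $H$, under their remaining assumptions.*

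The proof is in Appendix D.1, and we have not optimized the exponent. As an instance, add output noise of level $\sigma=N^{-9/8}$ to (1) and take $H=N^{49}$. The network is finite, the noise level is positive and correct, and two hidden units represent the truth exactly. The exact predictive still diverges.

Small noise, on the other hand, is necessary for the failure.

**Proposition 4 (Consistency at Larger Noise).** *Let $H=\infty$. Let $y=f_*(x,z)+\sigma\epsilon$ with $(x,z)\sim P$, where $x$ is as in (A1) and $\sigma\in(0,1]$ is known. Suppose that either*

*(i) $\sigma$ is fixed and $f_*\in L^2(P)$, or*

*(ii) $N\sigma^{2d/3}\to\infty$ and $f_*$ is smooth with derivatives of polynomial growth.*

*Then the total variation distance between the predictive and true laws of $(x^*,y^*)$ tends to zero in probability.*

This is an application of standard contraction theory (Appendix D.2). For example (1) with known output noise, the predictive is therefore consistent when $\sigma\gg N^{-3/4}$ and diverges when $\sigma\le N^{-9/8}$.

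## 6 Discussion

**More accurate inference cannot always remove the bias.** In the setting of Theorem 2, any approximation whose total variation distance from the exact posterior tends to zero inherits the divergence. A successful method must depart from the exact posterior, or change the model or the data. Proposition 4 shows that adding enough noise, as Chae et al. (2023) propose for maximum likelihood, also works for Bayesian inference.

**Limitations.** We prove divergence only for flat truths with $D\le2$. For curved truths or larger $D$, we prove only collapse. Below the threshold we show that the latent inputs do not collapse, but we do not claim that the predictive is consistent.

The boundary case $3(L-K)=2(D+K)$ and the intermediate noise levels remain open. We hold the prior scales of $W$ and $z$ fixed, and learning them could change the conclusions. Finally, the mechanism needs several outputs, so it does not explain the scalar-output experiments of Yacoby et al.

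## 7 Conclusion

The rescaling that biases the joint mode of a BNN+LV can also govern its exact posterior. For wide one-hidden-layer (Leaky)ReLU networks on low-noise data, the latent inputs collapse above the threshold $3(L-K)=2(D+K)$ and do not collapse below it. Above it, even a linear truth with three outputs can produce a posterior predictive whose spread grows as $\sqrt N$.

## Appendix A. Kernel Estimates

Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space (RKHS) of $k$, with squares summed over coordinates for vector-valued functions. Let $\Phi(u)=g(\omega\cdot\bar u)\in L^2(\omega)$ be the feature map, so that $k(u,u)\le1+|u|^2$.

Fix a smooth $\psi$ that equals $1$ on $\{|u|\le1/4\}$ and is supported in $\{|u|<1/2\}$. Put $\ell=\lceil(d+3)/2\rceil$, so that $3\le\ell\le d+1$.

**Lemma 5.**

*(a) The map $\Phi$ is $1$-Lipschitz. There are linear maps $\Phi'(u)$ with $\|\Phi(u+\Delta)-\Phi(u)-\Phi'(u)\Delta\|_{L^2}\le C|\Delta|^{3/2}$. Hence every $F$ in the RKHS is $\|F\|$-Lipschitz, and*
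$$|F(u+\Delta)-F(u)-\nabla F(u)\Delta|\le C\|F\|\,|\Delta|^{3/2}.$$

*(b) If $F$ is smooth and supported in $\{|u|\le T\}$ with $T\ge1$, then $\|F\|\le CT^C\|F\|_{W^{\ell,2}}$.*

*(c) For $0<s\le1$, we have $\|\psi((\cdot-u)/s)\|^2\le C(1+|u|)^{d+3}s^{-3}$.*

*Proof.* (a) Write $\omega=(w,b)$ and set $\Phi'(u)\Delta=g'(\omega\cdot\bar u)\,w\cdot\Delta$. The Lipschitz bound follows from that of $g$. The remainder is at most $|w\cdot\Delta|\,\mathbf 1\{|\omega\cdot\bar u|\le|w\cdot\Delta|\}$. Given $w$, this event has probability at most $|w\cdot\Delta|$. So the remainder has second moment at most $C|\Delta|^3$.

(b) We have $g(s)=\frac{1+\alpha}2s+\frac{1-\alpha}2|s|$, and the cross terms in $k$ vanish by symmetry. Substitute $\omega=R(\nu,-\tau)$, with $\nu$ a unit vector, and integrate out $R>0$. This shows that $k$ is a linear kernel plus a positive multiple of
$$\iint|\nu\cdot u-\tau|\,|\nu\cdot u'-\tau|\,(1+\tau^2)^{-(d+3)/2}\,d\tau\,d\nu .$$
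Consequently, if $F(u)=\iint|\nu\cdot u-\tau|\,h(\nu,\tau)\,d\tau\,d\nu$, then
$$\|F\|^2\le C\iint h(\nu,\tau)^2(1+\tau^2)^{(d+3)/2}\,d\tau\,d\nu.\tag{2}$$

Fourier inversion in polar coordinates gives $F(u)=\int G_F(\nu,\nu\cdot u)\,d\nu$, where
$$G_F(\nu,\tau)=c_d\int_{\mathbb R}\hat F(\lambda\nu)|\lambda|^{d-1}e^{i\lambda\tau}\,d\lambda .$$
The second $\tau$-derivative $G_F''$ has Fourier transform proportional to $|\lambda|^{d+1}\hat F(\lambda\nu)$. The factor $|\lambda|^{d+1}$ has $\ell$ locally bounded weak derivatives. Plancherel's theorem, with the integral split at $|\lambda|=1$, therefore gives
$$\iint|G_F''|^2(1+\tau^2)^\ell\le C\sum_{|a|\le\ell}\Big(\sup|\partial^a\hat F|^2+\int|\xi|^{d+3}|\partial^a\hat F(\xi)|^2d\xi\Big)\le CT^C\|F\|_{W^{\ell,2}}^2 .$$
In particular, $(1+|\tau|)G_F''$ is integrable. Both $G_F$ and $G_F'$ vanish at infinity, so $G_F(\nu,s)=\frac12\int|s-\tau|G_F''(\nu,\tau)\,d\tau$. Now apply (2) with $h=G_F''/2$.

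(c) For this function, $G_F''(\nu,\tau)=s^{-2}G_\psi''(\nu,(\tau-\nu\cdot u)/s)$. Change variables in (2) and apply the last display to $\psi$. ∎

**Lemma 6.** *Let $\mu$ be a finite measure with finite third moment, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k$ on $L^2(\mu)$. For every finite set $S\subset\mathbb R^d$,*
$$\sum_{j>(d+1)|S|}\lambda_j\le C\int\mathrm{dist}(u,S)^3\,d\mu(u).$$

*Proof.* These are the eigenvalues of $\int\Phi\otimes\Phi\,d\mu$. The tail sum is thus at most $\int\mathrm{dist}(\Phi(u),E)^2d\mu$ for any subspace $E$ of dimension at most $(d+1)|S|$. Let $E$ be spanned by $\Phi(v)$ and the range of $\Phi'(v)$ for $v\in S$, and use Lemma 5(a). ∎

We will use the following grid. For each $a>0$ there is a set $\Gamma_a\subset\mathbb R^K$ with
$$|\Gamma_a|\le C\max(1,a^{-K}),\qquad\mathrm{dist}(t,\Gamma_a)\le Ca(1+|t|^2).\tag{3}$$
To obtain it, round the arctangent of each coordinate toward zero to a multiple of $a$.

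## Appendix B. Matching Bounds on the Unnormalized Posterior

Throughout this appendix, $H=\infty$ and (A1)–(A3) hold. Put $\beta=3J/2-d$.

Let $\Sigma=(k(u_m,u_n))_{m,n}+\sigma^2I$, and let $Y_l$ be the vector of $l$th outputs. Integrating out $f$ gives the likelihood
$$\mathcal L(Z,\sigma)=(2\pi)^{-NL/2}(\det\Sigma)^{-L/2}e^{-Q/2},\qquad Q=\sum_{l=1}^LY_l^\top\Sigma^{-1}Y_l .$$
We use the standard identity
$$Q=\min_G\Big\{\|G\|^2+\sigma^{-2}\sum_n|y_n-G(u_n)|^2\Big\}.\tag{4}$$
The minimum is attained at the conditional posterior mean $M=\mathbb E[f\mid Z,\sigma,\mathcal D]$. For $\sigma=0$, the minimum is over interpolants.

Equivalently, $\mathcal L=\prod_n\mathcal N(y_n;\hat y_n,v_nI_L)$, where $\hat y_n$ and $v_n$ depend only on $\sigma$, $u_1,\dots,u_n$ and $y_1,\dots,y_{n-1}$. If $F$ vanishes at $u_1,\dots,u_{n-1}$, then $v_n\ge\sigma^2+F(u_n)^2/\|F\|^2$. Taking the bump of Lemma 5(c) at scale $\rho_n$ gives
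$$v_n\ge c(1+|z_n|)^{-(d+3)}s_n^3,\qquad s_n:=\min(1,\rho_n+\sigma^{2/3})\ge\rho_n.\tag{5}$$
Since the $x_n$ are almost surely distinct, the evidence $\int\mathcal L\,d\gamma^N d\pi$ is finite and the posterior is well defined.

Choose $T_N=N^{o(1)}$ such that $\max_n|t_n|\le T_N-1$ with probability tending to one. Call $A=A_N\in[1,A_*]$ *admissible* if there is $F_A$ with
$$\|F_A\|^2\le CN,\qquad F_A(x,z)=\varphi(x,Az)\quad\text{for }x\in[0,1]^D,\ |Az|\le T_N .$$

Let $\chi_1$ and $\chi_2$ be smooth compactly supported functions equal to one on $[0,1]^D$ and on the unit ball, respectively. By Lemma 5(b), the function $\chi_1(x)\chi_2(Az/T_N)\varphi(x,Az)$ has norm at most $C(AT_N)^C$. So $A=1$ is admissible, and so is $A=N^a$ for small fixed $a>0$.

For a flat truth, $\chi_1(x)\chi_2(z)(\varphi_0(x)+AB(x)z)$ has norm at most $CA$. In that case $A=\sqrt N$ is admissible when $D\le2$.

Given an admissible $A$, set
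$$r=(NA^K)^{-1/d},\qquad\text{so that}\quad r_*\le r\le N^{-1/d}\quad\text{and}\quad Ar\le1 .$$

**Lemma 7 (Lower Bound).** *Let $A$ be admissible. For every $\delta>0$ there is $c>0$ such that, for large $N$, with probability at least $1-\delta$,*
$$\int\mathcal L\,d\gamma^Nd\pi\ge(cNr^{-\beta})^N .$$

*Proof.* Let $p_n=(x_n,t_n/A)$ and $q_n=\min(r,\min_{m\ne n}|p_n-p_m|)$. The density of $p_n$ is at most $CA^K$, so $\Pr(q_n<\tau r)\le C\tau^d$ for $\tau\le1$. By Markov's inequality, we may assume that $\max_n|t_n|\le T_N-1$ and
$$\sum_n\Big(\log\frac r{q_n}+(1+|t_n|)^{d+6}+|\epsilon_n|^2\Big)\le CN .$$

Fix $\sigma\in[\sigma_*,r_*^{3/2}]$. Consider the trial law $z_n=(t_n+e_n)/A$, where the $e_n$ are independent and uniform on centered balls of radius $q_n^{3/2}/4$. Under this law $\sum|z_n|^2\le CN$, and its differential entropy is at least
$$NK\log(r^{3/2}/A)-CN.\tag{6}$$

*The determinant.* For $s\in[r,1]$, let $S$ be the product of a grid of mesh $s$ on $[0,1]^D$ with $A^{-1}\Gamma_{As}$. Since $Ar\le1$,
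$$|S|\le Cs^{-D}(Ar)^{-K}=CN(r/s)^D .$$
Each $u_n$ is within $Cs(1+|t_n|^2)$ of $S$. Apply Lemma 6 to the counting measure on the $u_n$. For some $C_1\ge1$, the eigenvalues of the Gram matrix satisfy
$$\sum_{j>C_1N(r/s)^D}\lambda_j\le CNs^3 .$$
This also holds for $s>1$, because the trace is at most $CN$.

Choosing $s=r(2C_1N/j)^{1/D}$ yields
$$\lambda_j\le\frac2j\sum_{i>j/2}\lambda_i\le Cr^3(N/j)^{1+3/D}.$$
Since $\sigma^2\le r^3$ and $\sum_j\log(N/j)\le N$,
$$\log\det\Sigma\le3N\log r+CN.\tag{7}$$

*The quadratic form.* The bumps $\psi_n=\psi((\cdot-p_n)/q_n)$ have disjoint supports, do not depend on the $e_n$, and satisfy $\psi_n(u_n)=1$. Let $R_n=\varphi(x_n,t_n)-\varphi(x_n,t_n+e_n)$. The function $G=F_A+\sum_nR_n\psi_n$ satisfies $G(u_n)=\varphi(x_n,t_n)$. Since $\sigma\ge\sigma_*$, identity (4) gives $Q\le\|G\|^2+\sum|\epsilon_n|^2$.

By (A2), $|R_n|\le Cq_n^{3/2}$. Since $e_n$ is centered, Taylor's theorem gives $|\mathbb ER_n|\le N^{o(1)}q_n^3$. Using independence, Lemma 5(b, c) and the disjoint supports,
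$$\begin{aligned}\mathbb E\Big\|\sum_nR_n\psi_n\Big\|^2&\le\sum_n\mathbb E|R_n|^2\,\|\psi_n\|^2+\Big\|\sum_n(\mathbb ER_n)\psi_n\Big\|^2\\&\le CN+N^{o(1)}\sum_nq_n^{6+d-2\ell}.\end{aligned}$$
The last exponent is at least $2$, and $q_n\le N^{-1/d}$. Therefore $\mathbb EQ\le CN$.

*Conclusion.* By Jensen's inequality, $\log\int\mathcal L\,d\gamma^N$ is at least the trial expectation of $\log\mathcal L+\log\gamma^N(Z)$, plus the entropy (6). With (7), this is at least
$$N\log(A^{-K}r^{-3J/2})-CN=N\log(Nr^{-\beta})-CN .$$
The bound is uniform over $\sigma\in[\sigma_*,r_*^{3/2}]$, so (A3) completes the proof. ∎

For the upper bound, note that for every $x\in[0,1]^D$, $a\in\mathbb R^L$ and $s>0$,
$$\Pr(|y-a|\le s\mid x)\le Cs^K.\tag{8}$$
Indeed, given $\epsilon$, the relevant values of $t$ form a set of diameter at most $Cs$.

**Lemma 8 (Posterior Inequalities).**

*(a) Let $A$ be admissible, let $\eta>0$, and put $\xi_n=\log(s_n/r)$. Typically,*
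$$\frac Q4+\sum_n\Big(\frac{|z_n|^2}4+\beta\xi_n-\eta|\xi_n|\Big)\le CN.\tag{9}$$

*(b) If $\beta<0$, then typically $\sum_n|\log(N^{1/d}\rho_n)|\le CN$.*

*Proof.* For a positive function $h$, put
$$\Psi=\frac Q4+\sum_n\Big(\frac{|z_n|^2}4+\log h(s_n)\Big).$$
We bound the expectation, over the data, of $\int\mathcal Le^\Psi d\gamma^Nd\pi$. First,
$$\mathcal Le^{Q/4}=2^{NL/2}\prod_n\mathcal N(y_n;\hat y_n,2v_nI_L).$$
Integrating (8) over level sets gives $\mathbb E[\mathcal N(y;a,2vI_L)\mid x]\le Cv^{-J/2}$ for all $a$ and $v$.

Fix $\sigma$ and all variables with index below $n$. Integrate the $n$th factor first over $y_n$ and then over $(x_n,z_n)$. By (5), the result is at most
$$C\int s_n^{-3J/2}h(s_n)\,d\mu(u_n),\qquad d\mu=(1+|z|)^{(d+3)J/2}e^{|z|^2/4}\,dP .$$
The measure $\mu$ is finite and has a bounded density. If $s_n\le s<1$, then $u_n$ is within $s$ of an earlier point. Hence $\mu\{s_n\le s\}\le C\min(1,Ns^d)$ for all $s>0$, wherever the earlier points lie.

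Splitting into shells, the $n$th factor contributes at most
$$I_h=C\sum_{j\in\mathbb Z}\min(1,Nr^de^{jd})\sup_{re^{j-1}<s\le re^j}s^{-3J/2}h(s).$$
Integrating in the order $n=N,\dots,1$, and then over $\sigma$, gives $\mathbb E\int\mathcal Le^\Psi d\gamma^Nd\pi\le I_h^N$.

Suppose that $I_h\le CNr^{-\beta}$. By Markov's inequality and Lemma 7, with probability at least $1-2\delta$ the posterior mean of $e^\Psi$ is at most $e^{CN}$. Then $\Psi\le(C+1)N$ with posterior probability at least $1-e^{-N}$.

For (a), take $h(s)=(s/r)^\beta e^{-\eta|\log(s/r)|}$. The $j$th term of $I_h$ is at most $CNr^{-\beta}e^{-\eta|j|}$, as required.

For (b), repeat the argument with $\rho_n$ in place of $s_n$, which (5) permits. Take $A=1$ and $h(s)=e^{\eta|\log(s/r)|}$, with $0<\eta<\min(|\beta|,3J/2)$. Now $Nr^d=1$, and the $j$th term is at most
$$CNr^{-\beta}\min(1,e^{jd})\,e^{-3Jj/2+\eta|j|},$$
which is summable over $j$. ∎

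## Appendix C. Asymptotic Bias of the Exact Posterior

### C.1 Proof of Theorem 1

Part (a) follows from Lemma 8(b), because $\log V_N=\frac dN\sum_n\log(N^{1/d}\rho_n)$.

For (b), we have $\beta>0$. Take an admissible $A=N^a$ with $a>0$. With probability tending to one, all distances $|x_m-x_n|$ exceed $N^{-3}$. Since $N^{-1}\le r\le1$, this gives $|\xi_n|\le3\log N$. Inequality (9) then implies
$$\frac1N\sum_n\xi_n\le C+\frac{3\eta}\beta\log N .$$
As $\rho_n\le s_n$ and $Nr^d=N^{-aK}$, we get $V_N\le CN^{-aK+3d\eta/\beta}$. Choose $\eta=aK\beta/(9d)$ and $\kappa=aK/2$. ∎

### C.2 Proof of Theorem 2

Take $A=\sqrt N$, so that $r\le N^{-1/2}$. By (8), for every $n$ and all $\lambda,\tau>0$,
$$\Pr\big(\exists\,m\ne n:\ |x_m-x_n|\le\lambda r,\ |y_m-y_n|\le\tau Ar\big)\le C\lambda^D\tau^K.\tag{10}$$
Define
$$q_n'=\min\Big(r,\ \min_{m\ne n}\max\big(|x_m-x_n|,\ |y_m-y_n|/A\big)\Big).$$
By (10) and Markov's inequality, we may assume that $\sum_n(\log(r/q_n')+|y_n|^2)\le CN$. Fix any $(Z,\sigma)$ satisfying (9) with $\eta=\beta/2$.

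**Step 1: the posterior mean has norm $O(\sqrt N)$.** By (4), $\|M\|\le\sqrt Q$ and $|y_n-M(u_n)|\le\sigma\sqrt Q$.

Suppose that $s_n<1$, and let $u_m$ be the nearest earlier point. Then $|x_n-x_m|\le s_n$ and
$$|y_n-y_m|\le\sqrt Q\,(\rho_n+2\sigma)\le2\sqrt Q\,s_n .$$
Thus $q_n'\le s_n(1+2\sqrt{Q/N})$, and this also holds when $s_n=1$. The negative part of $\xi_n$ therefore satisfies
$$\xi_n^-\le\log(r/q_n')+\log\big(1+2\sqrt{Q/N}\big).$$
Substituting into (9),
$$\frac Q4+\sum_n\Big(\frac{|z_n|^2}4+\frac\beta2\xi_n^+\Big)\le CN+\frac{3\beta}2N\log\big(1+2\sqrt{Q/N}\big).$$
This forces $Q\le CN$, and hence
$$Q+\sum_n(|z_n|^2+\xi_n^+)\le CN.\tag{11}$$
Put $F=M/\sqrt N$. Then $\|F\|\le C$.

**Step 2: $F$ is small and steep at most training points.** By (11), there is a constant $\lambda$ such that all but $\zeta N/2$ indices satisfy $s_n\le\lambda r$ and $|z_n|+|y_n|\le\lambda$. In particular, $\sigma\le(\lambda r)^{3/2}$. So for every $n$,
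$$|F(u_n)-y_n/\sqrt N|\le Cr^{3/2},\qquad|F(u_n)|\le(|y_n|+C)/\sqrt N.\tag{12}$$

Choose $\tau$ so small that the right side of (10) is at most $\delta\zeta/2$. With probability at least $1-\delta$, the event in (10) occurs for at most $\zeta N/2$ indices. This is a property of the data alone. Call $n$ *good* if it belongs to neither exceptional set.

For good $n$, the nearest earlier point $u_m$ is within $\lambda r$, so $|y_m-y_n|>\tau\sqrt N\,r$. By (12) and Lemma 5(a),
$$\tau r\le|\nabla F(u_n)|\,\lambda r+Cr^{3/2}.$$
Hence, for large $N$, each good $n$ has coordinates $(i,l)$ with
$$|\partial_iF_l(u_n)|\ge c_1>0.\tag{13}$$

**Step 3: proof of (c).** Partition $[0,1]^D\times[-\lambda,\lambda]^K$ into cells of small constant diameter $h$. Group the good points by their cell and their pair $(i,l)$. The number of groups is bounded.

Let $\Delta$ be the difference of two points in one group, and let $\Delta_{-i}$ omit its $i$th coordinate. By (12), (13) and Lemma 5(a),
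$$CN^{-1/2}\ge c_1|\Delta_i|-C|\Delta_{-i}|-Ch^{1/2}|\Delta| .$$
For small enough $h$, this gives $|\Delta_i|\le C_2(|\Delta_{-i}|+N^{-1/2})$.

Consider the function $v\mapsto\min_m(u_{m,i}+C_2|v-u_{m,-i}|)$, where the minimum is over the group. It is $C_2$-Lipschitz, and its graph passes within $C_2N^{-1/2}$ of every point of the group.

**Step 4: proof of (a) and (b).** Take $\zeta=1/2$ and a good index $n$. Move a small constant distance from $u_n$ along coordinate $i$, in a direction that stays in $[0,1]^D\times\mathbb R^K$. By (12), (13) and Lemma 5(a), we reach a point $(x^\circ,z^\circ)$ with $|z^\circ|\le C$ and $|F(x^\circ,z^\circ)|\ge4c_2>0$.

Let $\Lambda$ be a constant bounding the Lipschitz constant of $F$, and put $h'=c_2/(4\Lambda)$. With probability tending to one, every ball of radius $h'$ centered in $[0,1]^D$ contains at least $cN$ inputs. This follows from the law of large numbers on a fixed grid.

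Since $\sum(|z_n|^2+|y_n|^2)\le CN$, some index $m$ has $|x_m-x^\circ|\le h'$ and $|z_m|+|y_m|\le C$. By (12), $F(u_m)=O(N^{-1/2})$. For every $x$ within $h'$ of $x^\circ$, it follows that
$$|F(x,z)|\ge3c_2\ \text{ if }|z-z^\circ|\le h',\qquad|F(x,z)|\le c_2\ \text{ if }|z-z_m|\le h'.$$
The ball in $x$ and the two balls in $z$ all have probability bounded below. Thus $P(|F|\ge3c_2)\ge c$ and $\mathrm{AV}(F)\ge c$. The Lipschitz bound gives $\mathrm{AV}(F)\le C$.

Finally, given $(Z,\sigma,\mathcal D)$, the difference $f-\sqrt NF$ is a centered Gaussian process. Its second moment at $u$ is at most $L(1+|u|^2)$, so its $L^2(P)$ norm is bounded in probability. Since $\sqrt{\mathrm{AV}}$ is a seminorm dominated by that norm, (a) follows. Similarly, $y^*-\sqrt NF(x^*,z^*)$ has bounded second moment, which gives (b). ∎

## Appendix D. Width and Output Noise

### D.1 Proof of Theorem 3

Put $R=N/\sigma$. With probability tending to one, $\sum|y_n|^2\le N^2$, and then $Q\le R^2$ for every $Z$. Restricting to $|z_n|\le1$ shows that the infinite-width evidence is at least $e^{-CR^2}$. At either width, the likelihood given $Z$ and the hidden layer is at most $\sigma^{-LN}\le e^{LR}$.

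Place both models on the space of $(\omega_1,\dots,\omega_H,Z,u^*,y^*)$, with the $\omega_h$ unused at infinite width. Let $E$ be the event that:

- all $N+1$ latent inputs have norm at most $R^2$, and
- $|k_H-k|\le R^{-6}$ at every pair of the $N+1$ points.

When the first condition holds, the summands in $k_H$ have subexponential norm at most $CR^4$. Gaussian tails and Bernstein's inequality bound the prior probability of $E^c$ by
$$CNe^{-cR^4}+CN^2e^{-cHR^{-20}}\le e^{-cR^3}.$$
So $E^c$ contributes a negligible amount to both evidences, compared with $e^{-CR^2}$.

On $E$, the covariance matrices of the $N+1$ noisy outputs differ by at most $2NR^{-6}\le2R^{-4}\sigma^2$ in operator norm. Therefore
$$(1-2R^{-4})\Sigma_\infty\preceq\Sigma_H\preceq(1+2R^{-4})\Sigma_\infty .$$
The two log-likelihoods of the data then differ by at most $CR^{-4}(N+Q)\le CR^{-2}$. Hence the posteriors of $(\omega_1,\dots,\omega_H,Z,u^*)$ merge in total variation.

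At infinite width, the quadratic form of the data together with $y^*$ is $Q+\chi^2$, where $\chi^2$ is conditionally chi-squared with $L$ degrees of freedom. On the event $\chi^2\le R$, whose probability tends to one, the joint log-densities also differ by $O(R^{-2})$. So the conditional laws of $y^*$ merge as well. ∎

### D.2 Proof of Proposition 4

We use Theorem 2.1 of van der Vaart and van Zanten (2008) in the following form. Let $U$ be a centered Gaussian element of a separable Banach space $\mathbb B$, and let $U_0$ be in its support. Suppose that $e^{-3N\eta^2}<1/2$ and
$$\inf_{\|h-U_0\|_{\mathbb B}<\eta}\|h\|_{\mathrm{RKHS}(U)}^2-\log\Pr(\|U\|_{\mathbb B}<\eta)\le N\eta^2.\tag{14}$$
Then $\Pr(\|U-U_0\|_{\mathbb B}<2\eta)\ge e^{-N\eta^2}$. Moreover, some set of probability at least $1-e^{-3N\eta^2}$ is covered by $e^{18N\eta^2}$ balls of radius $3\eta$.

Take $U=f/\sigma$, $U_0=f_*/\sigma$ and $\mathbb B=L^2(P;\mathbb R^L)$. We check that the left side of (14) is $o(N)$ for each fixed $\eta>0$.

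*First term.* In case (i), approximate $f_*$ by a fixed smooth compactly supported function. In case (ii), cut $f_*$ off smoothly at radius $\log N$, which costs an $L^2(P)$ error of $o(\sigma)$. By Lemma 5(b), the squared norm is $o(N)$ in both cases.

*Second term.* Lemma 6 and (3) give eigenvalues $\lambda_j\le Cj^{-1-3/d}$ on $L^2(P)$. For $s\le1$, choose $j_0\asymp s^{-2d/3}$ with $\sum_{j>j_0}\lambda_j\le s^2/4$. The $j$th coefficient of $f$, for $j\le j_0$, is smaller than $s/\sqrt{2j_0}$ in absolute value with probability at least $c(j/j_0)^{(1+3/d)/2}$. Applying Markov's inequality to the remaining coefficients gives
$$-\log\Pr(\|f\|_{\mathbb B}<s)\le Cs^{-2d/3}.$$
At $s=\eta\sigma$, this is $o(N)$.

Let $p_f$ be the joint density of $(x,y)$ under $f$. By data processing,
$$\mathrm{KL}(p_f\,\|\,p_{f'})\le\|f-f'\|_{\mathbb B}^2/(2\sigma^2),$$
and the same bound holds for the squared Hellinger distance.

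On the ball $\|U-U_0\|_{\mathbb B}<2\eta'$, Pinsker's inequality gives $\mathbb E\log^+(p_{f_*}/p_f)\le2\eta'^2+\eta'$. Since $\eta'$ can be arbitrarily small, Jensen's and Markov's inequalities show that the prior mean of the likelihood ratio exceeds $e^{-2N\eta^2}$ with probability tending to one.

The covering bound supplies tests against the part of the covered set at Hellinger distance above $C\eta$, with both errors at most $e^{-3N\eta^2}$ (Ghosal et al., 2000, Section 7). The posterior mass at distance above $C\eta$ therefore tends to zero. Since $\eta$ is arbitrary, convexity of total variation completes the proof. ∎

## References

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

M. Chae, D. Kim, Y. Kim and L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 2023.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

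S. Depeweg, J. M. Hernández-Lobato, F. Doshi-Velez and S. Udluft. Decomposition of uncertainty in Bayesian deep learning for efficient and risk-sensitive learning. *ICML*, 2018.

P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Annals of Statistics*, 1986.

S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 2000.

T. Karvonen and C. J. Oates. Maximum likelihood estimation in Gaussian process regression is ill-posed. *JMLR*, 2023.

L. F. Kozachenko and N. N. Leonenko. Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, 1987.

S. Kumar, Y. Yang and L. Lin. A likelihood based approach to distribution regression using conditional deep generative models. arXiv preprint, 2024.

S. Kundu and D. B. Dunson. Latent factor models for density estimation. *Biometrika*, 2014.

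H. K. H. Lee. Consistency of posterior distributions for neural networks. *Neural Networks*, 2000.

Y. Li, Z. Lin, F. Yin and M. M. Zhang. Preventing model collapse in Gaussian process latent variable models. arXiv:2404.01697, 2024.

G. Loaiza-Ganem, B. L. Ross, J. C. Cresswell and A. L. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.

R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

L. D. Pitt. Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 1978.

M. K. Titsias and N. D. Lawrence. Bayesian Gaussian process latent variable model. *AISTATS*, 2010.

A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 2008.

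C. Wang and R. M. Neal. Gaussian process regression with heteroscedastic or non-Gaussian residuals. arXiv preprint, 2012.

W. A. Wright. Bayesian approach to neural-network modeling with input uncertainty. *IEEE Transactions on Neural Networks*, 1999.

Y. Yacoby, W. Pan and F. Doshi-Velez. Mitigating the effects of non-identifiability on inference for Bayesian neural networks with latent variables. *JMLR*, 2022. arXiv:1911.00569.

S. Zhou, D. Pati, A. Bhattacharya and D. Dunson. Adaptive posterior convergence rates in non-linear latent variable models. arXiv:1701.07572, 2017.
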